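\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of convergence of an MM-type algorithm\\
for finite mixture models with dependent marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Levine's MM algorithm for nonparametric finite mixtures with
dependent marginals. Its convergence theorem states that, for Lipschitz kernels
bounded away from zero, a subsequence of the iterates tends to a local minimum
of a negative smoothed log-likelihood. We give a short, self-contained proof
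based on Jensen's inequality and a telescoping sum. It shows more: every limit
point is a global minimum. The argument needs no lower bound on the mixing
weights, no analysis of fixed points, and no separate treatment of non-compact
domains. Examples show that two conventions are necessary for the theorem to be
true: limiting weights must be allowed to vanish, and a kernel that is not even
must be reflected in the density update.
\end{abstract}

\noindent\textbf{\textit{Keywords---}} Nonparametric mixture, MM algorithm,
Smoothed likelihood, Global convergence

\section{Introduction}

Suppose that a density $g$ on $\Omega\subset\bR^d$ is modeled as a finite mixture
\[
g(x)=\sum_{j=1}^m\lambda_jf_j(x),
\]
where $m$ is given and both the weights $\lambda_j$ and the densities $f_j$ are
unknown. For components that are products of their marginals, Levine, Hunter and
Chauveau \cite{LHC} fitted this model by applying an MM
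(majorization--minimization) algorithm to a negative smoothed log-likelihood.
Levine \cite{Levine} proposed a version that updates the joint densities, so
that the marginals may be dependent, and estimated copula parameters from its
iterates. The main theorem of that paper, \cite[Theorem 3.1]{Levine}, asserts
that a subsequence of the iterates converges to a local minimum of the objective.

The argument in \cite{Levine} uses two inductions to bound the smoothed densities
and the weights from below, extracts a subsequence by the Arzel\`a--Ascoli
theorem, and proves lower semicontinuity by Fatou's lemma. A second argument,
through the Fr\'echet--Kolmogorov theorem, treats non-compact domains. These
steps do not compare the limit with nearby parameter values, so minimality needs
a further argument. Moreover, the weights can tend to zero
(Example~\ref{ex:zero} below).

Several related algorithms have been analyzed. The nonlinear smoothing operator
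comes from Eggermont and LaRiccia \cite{EL}. Eggermont \cite{Egg} proved
convergence of the associated EM algorithm for a single unknown density, using
existence of a minimizer and monotonicity properties. The closest result for
mixtures that we know is that of Yu, Li and Qin \cite{YLQ}. For \emph{known}
weights, they identify the global optima with the fixed points of the update and
deduce convergence to the optimal value. A fixed-weight result for product
densities appears in \cite[Lemma 3 and Remark 1]{DLM}. This route is harder when
the weights are unknown, because a fixed point with a zero weight need not be
optimal. For product densities and unknown weights, Zhu and Hunter \cite{ZH}
proved a quantitative descent property, bounds on the iterates, and existence of
a minimizer. Our Lemma~\ref{lem:descent} and bounds \eqref{bounds} are analogues
of their Corollary 3.5 and Lemmas 4.3 and 4.7.

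Our proof compares the iterates directly with an \emph{arbitrary} parameter
value. Up to a vanishing error, the excess of the objective at step $t$ is at
most the increment of a sequence that is bounded above. The excess therefore
cannot have a positive limit. This telescoping device is classical: see Arimoto
\cite{Arimoto} and the five-point property of Csisz\'ar and Tusn\'ady \cite{CT},
of which \cite{LA} gives a recent account. Our contribution is to obtain both
this comparison and the descent property of Levine's algorithm from one
elementary inequality, Lemma~\ref{lem:key}. That inequality is a smoothed
counterpart of the optimality condition for log-optimal portfolios \cite{BC}.
Beyond basic integration theory, we use only the inequalities of Jensen and
Pinsker and the Arzel\`a--Ascoli theorem.

Section~\ref{sec:alg} describes the algorithm and proves its monotonicity.
Section~\ref{sec:conv} proves the theorem. Section~\ref{sec:ex}, which is not
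needed for the proof, gives examples that determine how the original statement
must be read. Section~\ref{sec:concl} concludes.

\section{Algorithm}\label{sec:alg}

\subsection{General algorithm}

Let $\Omega\subset\bR^d$ be measurable, and let $g$ be a probability density on
$\Omega$ with $\int g\log g$ finite. All integrals are over $\Omega$. The kernels
$K_1,\dots,K_m$ are probability densities on $\bR^d$, with the fixed bandwidth
matrix absorbed into the notation. They are evaluated only on
$\Omega-\Omega=\{x-u:x,u\in\Omega\}$. Throughout Sections~\ref{sec:alg} and
\ref{sec:conv} we impose the kernel hypothesis of \cite[Theorem 3.1]{Levine}:
for some $a,L>0$,
\begin{equation}\label{K}
K_j(z)\ge a,\qquad |K_j(z)-K_j(z')|\le L\|z-z'\|
\qquad(z,z'\in\Omega-\Omega,\ 1\le j\le m).
\end{equation}
We do not assume that $\Omega$ is compact, but it is automatically bounded.
Otherwise $\Omega-\Omega$ would contain infinitely many disjoint translates of a
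bounded set of positive measure, and $K_j$ would not be integrable.
Consequently, $K_j\le A$ on $\Omega-\Omega$ for some finite $A$.

Define
\[
\cS_j\phi(x)=\int K_j(x-u)\phi(u)\,du,\qquad
\cS_j^*q(u)=\int K_j(x-u)q(x)\,dx,\qquad
\cN_jf=\exp(\cS_j\log f).
\]
Then $\cS_j1\le1$, and Fubini's theorem gives
$\int q\,\cS_j\phi=\int\phi\,\cS_j^*q$ for integrable $q$ and $\phi$.

Let $\cF$ be the set of positive probability densities $f$ on $\Omega$ with
$\log f\in L_1(\Omega)$. For $f\in\cF$, the function $\log\cN_jf$ is bounded.
The parameter space $\Theta$ consists of the pairs $(\mathbf f,\bm\lambda)$ with
$\mathbf f\in\cF^m$, $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. The objective
functional is
\[
l(\mathbf f,\bm\lambda)=\int g\log\frac{g}{\sum_j\lambda_j\cN_jf_j}.
\]

The algorithm starts from $(\mathbf f^0,\bm\lambda^0)\in\Theta$ with all
$\lambda_j^0>0$. A superscript $t$ denotes the iteration, and we abbreviate
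\[
l_t=l(\mathbf f^t,\bm\lambda^t),\qquad n_j^t=\cN_jf_j^t,\qquad
M_t=\sum_j\lambda_j^tn_j^t,\qquad \widetilde M_t=\sum_j\lambda_j^{t+1}n_j^t.
\]
For $t=0,1,\dots$, the weights are updated first, and the densities are then
updated using the new weights \cite[(8)--(10)]{Levine}:
\begin{align}
\lambda_j^{t+1}&=\int g\,w_j^t,
 &\text{where}\quad w_j^t&=\frac{\lambda_j^tn_j^t}{M_t},\label{upd-w}\\
f_j^{t+1}&=\frac{\cS_j^*q_j^t}{\int\cS_j^*q_j^t},
 &\text{where}\quad q_j^t&=\frac{g\,n_j^t}{\widetilde M_t}.\label{upd-f}
\end{align}

\begin{remark}\label{rem:adjoint}
Formula (10) of \cite{Levine} is printed with $\cS_j$ in place of $\cS_j^*$,
whereas the monotonicity proof there identifies the new density with the
expression in $\cS_j^*$. For even kernels the two operators coincide. For other
kernels $\cS_j^*$ is the correct choice: with $\cS_j$, the theorem is false
(Example~\ref{ex:even}).
\end{remark}

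The iterates inherit their regularity from the kernels. If $q\ge0$ and
$\int q=1$, then $\cS_j^*q$ is $L$-Lipschitz, takes values in $[a,A]$, and has
integral in $[a|\Omega|,1]$. Rescaling $q_j^t$ does not change \eqref{upd-f}.
Hence all iterates lie in $\Theta$ and have positive weights, and there is a
constant $C\ge1$ such that, for all $j$ and all $t\ge1$,
\begin{equation}\label{bounds}
f_j^t\text{ is $C$-Lipschitz},\qquad
C^{-1}\le f_j^t,\ n_j^t,\ M_t,\ \widetilde M_t\le C.
\end{equation}
Here the bounds pass from $f_j^t$ to $n_j^t$ because $\cS_j1\le1$, and then to
$M_t$ and $\widetilde M_t$ by averaging.

\subsection{Monotonicity}

The whole proof rests on the following property of the density update.

\begin{lemma}\label{lem:key}
For every $h\in\cF$, every $j$ and every $t\ge0$,
\[
\int q_j^t\,\frac{\cN_jh}{n_j^{t+1}}\le\int q_j^t.
\]
\end{lemma}

\begin{proof}
Put $r=h/f_j^{t+1}$. Complete the measure $K_j(x-u)\,du$ on $\Omega$ to a
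probability measure by adding an atom at which $r=1$. Jensen's inequality gives
\[
\frac{\cN_jh}{n_j^{t+1}}=\exp(\cS_j\log r)\le1+\cS_j(r-1).
\]
Multiply by $q_j^t$ and integrate. Since $\cS_j^*q_j^t=cf_j^{t+1}$ for a constant
$c$, the last term contributes
\[
\int(r-1)\,\cS_j^*q_j^t=c\int(h-f_j^{t+1})=0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:descent}
For every $t\ge0$, we have
$l_t-l_{t+1}\ge\frac12\|\bm\lambda^{t+1}-\bm\lambda^t\|_1^2$.
\end{lemma}

\begin{proof}
The ratio $\widetilde M_t/M_t$ is the average of the numbers
$\lambda_j^{t+1}/\lambda_j^t$ with weights $w_j^t$. Jensen's inequality and
\eqref{upd-w}, followed by Pinsker's inequality, give
\[
\int g\log\frac{\widetilde M_t}{M_t}
\ge\sum_j\lambda_j^{t+1}\log\frac{\lambda_j^{t+1}}{\lambda_j^t}
\ge\frac12\|\bm\lambda^{t+1}-\bm\lambda^t\|_1^2.
\]
Likewise, $M_{t+1}/\widetilde M_t$ is the average of the ratios
$n_j^{t+1}/n_j^t$ with weights $\lambda_j^{t+1}n_j^t/\widetilde M_t$. Jensen's
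inequality, the bound $\log z\ge1-1/z$, and Lemma~\ref{lem:key} with $h=f_j^t$
give
\[
\int g\log\frac{M_{t+1}}{\widetilde M_t}
\ge\sum_j\lambda_j^{t+1}\int q_j^t\Bigl(1-\frac{n_j^t}{n_j^{t+1}}\Bigr)\ge0.
\]
The two left-hand sides add up to $l_t-l_{t+1}$.
\end{proof}

\section{Convergence of the sequences generated by the algorithm}\label{sec:conv}

\begin{theorem}\label{thm}
Assume \eqref{K}, and start the algorithm \eqref{upd-w}--\eqref{upd-f} at any
point of $\Theta$ with positive weights. Then $l_t$ decreases to $\min_\Theta l$.
Every subsequence of $(\mathbf f^t,\bm\lambda^t)$ has a further subsequence that
converges, uniformly on $\Omega$ in the densities, to a global minimizer of $l$
on $\Theta$. In particular, a subsequence converges to a local minimum of $l$.
\end{theorem}

\begin{proof}
\emph{Step 1: the two denominators are close.}
By \eqref{bounds}, the sequence $l_t$ is bounded below. Lemma~\ref{lem:descent}
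shows that it decreases to a finite limit $l_\infty$ and that
$\bm\lambda^{t+1}-\bm\lambda^t\to0$. From now on let $t\ge1$. By \eqref{bounds}
again,
\[
\eps_t:=\sup_\Omega\Bigl|\log\frac{\widetilde M_t}{M_t}\Bigr|
\le C^2\|\bm\lambda^{t+1}-\bm\lambda^t\|_1\longrightarrow0.
\]
Since $g\,w_j^t=\lambda_j^tq_j^t\,\widetilde M_t/M_t$, Lemma~\ref{lem:key}
yields, for every $h\in\cF$,
\begin{equation}\label{key2}
\int g\,w_j^t\,\frac{\cN_jh}{n_j^{t+1}}
\le e^{\eps_t}\lambda_j^t\int q_j^t
\le e^{2\eps_t}\lambda_j^{t+1}.
\end{equation}

\emph{Step 2: comparison with an arbitrary point.}
Fix $(\mathbf h,\bm\mu)\in\Theta$ and set
\[
M=\sum_j\mu_j\cN_jh_j,\qquad v_j=\frac{\mu_j\cN_jh_j}{M},\qquad
V_t=\sum_j\int g\,v_j\log(\lambda_j^tn_j^t).
\]
The functions $gv_j$ form a probability density on $\{1,\dots,m\}\times\Omega$.
Each $V_t$ is finite, and $V_t\le\log C$. Jensen's inequality for this density,
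followed by \eqref{key2}, gives
\begin{align*}
l_t-l(\mathbf h,\bm\mu)-(V_{t+1}-V_t)
&=\sum_j\int g\,v_j\log\frac{M\,w_j^t}{\lambda_j^{t+1}n_j^{t+1}}\\
&\le\log\sum_j\frac{\mu_j}{\lambda_j^{t+1}}
      \int g\,w_j^t\,\frac{\cN_jh_j}{n_j^{t+1}}
\;\le\;2\eps_t.
\end{align*}
Average over $t=1,\dots,T$ and use $l_T\le l_t$:
\begin{equation}\label{rate}
l_T-l(\mathbf h,\bm\mu)\le\frac{\log C-V_1}{T}+\frac2T\sum_{t=1}^T\eps_t
\longrightarrow0.
\end{equation}
As $(\mathbf h,\bm\mu)$ was arbitrary, $l_\infty=\inf_\Theta l$.

\emph{Step 3: passage to the limit.}
The set $\Omega$ is bounded and the simplex is compact. By \eqref{bounds} and
the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along
which the weights converge and the densities converge uniformly. The limiting
functions are densities with values in $[C^{-1},C]$, so the limit lies in
$\Theta$. Along this subsequence $\log f_j^t$ converges uniformly, and hence so
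do $n_j^t$ and $\log M_t$. The value of $l$ at the limit is therefore
$l_\infty=\inf_\Theta l$.
\end{proof}

\begin{remark}\label{rem:scope}
The theorem covers the extended algorithm of \cite[Section 2.2]{Levine}. Its
kernels are fixed at initialization, and the updated copula parameters never
enter \eqref{upd-w} or \eqref{upd-f}. The theorem also covers the non-compact
setting of \cite[Lemma 3.5]{Levine}. That lemma retains the hypotheses of the
main theorem, and its proof uses a positive lower bound on $K_j(x-u)$ for all
$x,u\in\Omega$, as in \eqref{K}. A lower bound only on the support of the kernel
would not suffice (Example~\ref{ex:support}).
\end{remark}

\begin{remark}
Lemma~\ref{lem:descent} gives $\sum_t\eps_t^2<\infty$, and
$V_1\ge\log(\min_j\lambda_j^1/C)$ for every $(\mathbf h,\bm\mu)$. Thus
\eqref{rate} and the Cauchy--Schwarz inequality give the rate
$l_T-\min_\Theta l=O(T^{-1/2})$.
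\end{remark}

\begin{remark}
The monotonicity lemma \cite[Lemma 2.1]{Levine} is stated for the simultaneous
update, which has $M_t$ in place of $\widetilde M_t$ in \eqref{upd-f}. The theorem
holds for that variant too, with an even shorter proof. The bounds
\eqref{bounds} and Lemma~\ref{lem:key} are unchanged. Now
$gw_j^t=\lambda_j^tq_j^t$, so \eqref{key2} holds with $0$ in place of $\eps_t$.
Jensen's inequality and \eqref{key2} with $h=f_j^t$ give
\[
l_t-l_{t+1}\ge\sum_j\int g\,w_j^t
\Bigl(1-\frac{\lambda_j^tn_j^t}{\lambda_j^{t+1}n_j^{t+1}}\Bigr)
\ge1-\sum_j\lambda_j^t=0.
\]
Steps 2 and 3 then apply as written, and the rate is $O(1/T)$.
\end{remark}

\section{Examples}\label{sec:ex}

The following examples show that the conventions of Section~\ref{sec:alg} are
necessary. In the first two, each kernel is specified on $\Omega-\Omega$, where
its mass is less than one, and is extended to a Lipschitz probability density on
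$\bR$.

\begin{example}[Weights can tend to zero]\label{ex:zero}
Let $\Omega=[0,2]$ and $m=2$. Take even kernels with $K_j=\kappa_j$ on $[-2,2]$,
where $\kappa_1=1/16$ and $\kappa_2=1/8$, and let $g=f_1^0=f_2^0=1/2$. Then
$f_j^t=1/2$ and $n_j^t=4^{-\kappa_j}$ for all $t$. By \eqref{upd-w},
\[
\lambda_2^t/\lambda_1^t=4^{-t/16}\,\lambda_2^0/\lambda_1^0\longrightarrow0.
\]
The limit must therefore be sought in the closed simplex.
\end{example}

\begin{example}[The orientation of the kernel matters]\label{ex:even}
Let $\Omega=[0,1]$, $m=1$, $g=1$, and $K(z)=(2+z)/8$ on $[-1,1]$. Then
\[
l(f)=-\frac14\int h\log f,\qquad\text{where } h(u)=\frac{5-2u}{4}.
\]
This functional is convex, and its unique minimizer among densities is $h$. The
update \eqref{upd-f} reaches $h$ in one step. With $\cS$ in place of $\cS^*$, the
iterates are instead $f^t(u)=(3+2u)/4$ for all $t\ge1$. This is not a local
minimum, since $l$ is smaller at every other point of the segment from $f^t$ to
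$h$.
\end{example}

\begin{example}[The lower bound on the kernel]\label{ex:support}
If $|\Omega|=\infty$, then $\cF$ is empty, because $f-\log f\ge1$. Consider
therefore the unbounded set of finite measure
\[
\Omega=\bigcup_{k\ge3}[3k,3k+\delta_k],\qquad \delta_k=\frac1{k\log^2k}.
\]
Let $m=1$, let $g$ be uniform on $\Omega$, and let $K$ be the uniform density on
$[-1,1]$. This kernel is Lipschitz and bounded away from zero on its support,
but it violates \eqref{K}. For all $t\ge1$ we have $f^t=c\,\delta_k$ on the $k$th
interval, where $c$ is a normalizing constant. Since
$\int|\log f^t|=\sum_k\delta_k|\log(c\delta_k)|=\infty$, no subsequence has a
limit in the parameter space.
\end{example}

\section{Conclusion}\label{sec:concl}

Lemma~\ref{lem:key} accounts for both the monotonicity of the algorithm and the
optimality of its limit points. Vanishing weights cause no difficulty, because
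the telescoping sum needs only an upper bound on $V_t$. Under \eqref{K}, with the
kernels held fixed, the limiting value of the objective does not depend on the
starting point.

Global optimality does not imply that the true components are recovered. Suppose
that all kernels are equal, and put $\hat f=\cS^*g/\int\cS^*g$. The proof of
Lemma~\ref{lem:key}, with $g$ in place of $q_j^t$, gives
$\int g\,\cN f_j/\cN\hat f\le1$. Since the kernel is positive, the inequality is
strict unless $f_j=\hat f$ almost everywhere. By Jensen's inequality,
\[
l\bigl((\hat f,\dots,\hat f),\bm\lambda\bigr)-l(\mathbf f,\bm\lambda)
\le\log\sum_j\lambda_j\int g\,\frac{\cN f_j}{\cN\hat f}\le0.
\]
At a minimizer, every component with positive weight therefore equals $\hat f$.
Any separation of the components in the limit must come from differences between
the kernels. It would be useful to know which choices of kernels make this
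separation statistically meaningful.

\end{document}
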